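# The Exact Price of Redundancy in Kashin Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safaryan, Shulgin and Richtárik proved that an unbiased compressor sending $R$ bits per coordinate has variance $\omega\ge 1/(4^R-1)$. They proposed Kashin compression (KC), which quantizes the coefficients of a vector in a random frame of redundancy $\lambda$, as a step towards this limit. We determine how far that method can be improved. For every $\lambda>1$ and every $R>0$, its best variance in high dimension is
$$\frac{\lambda}{\lambda-1}\cdot\frac1{4^R-1}.$$
The lower bound allows any encoder and any code with $o(\log d)$ quantization levels that is chosen independently of the frame. The matching compressor is exactly unbiased, uses boundedly many levels, and runs in polynomial time. We also show that, for sign, ternary or any other fixed symmetric scalar alphabet, no choice of frame removes the loss: every matrix pays a factor of at least $1+(1-o(1))/\lambda$ as $\lambda\to\infty$.

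## 1 Introduction

Distributed training exchanges long vectors over slow links, so the vectors are usually compressed. The number of bits determines the cost of a round, and the compression error determines how many extra rounds are needed.

### 1.1 Bits against variance

A randomized map $\mathcal C:\mathbb R^d\to\mathbb R^d$ belongs to $\mathbb B(\alpha)$ if $\mathbb E\|\mathcal C(x)-x\|^2\le\alpha\|x\|^2$ for all $x$. It belongs to $\mathbb U(\omega)$ if it satisfies this bound with $\omega$ and also $\mathbb E\,\mathcal C(x)=x$. For messages of $b$ bits, the uncertainty principle (UP) of Safaryan, Shulgin and Richtárik [1] reads
$$\alpha\,4^{b/d}\ge1,\qquad \omega\,(4^{b/d}-1)\ge 1. \tag{1}$$
When the decoder is unrestricted, these bounds are asymptotically tight. This follows from the sphere coverings used in [2] and the polytope scheme of [1].

### 1.2 Compression with frames

KC has a much simpler decoder. A $d\times D$ matrix $U$ with orthonormal rows, $D\approx\lambda d$, is drawn once from Haar measure and then reused. The sender finds a flat coefficient vector $a$ with $Ua=x$, following [3], and quantizes it. The receiver multiplies by $U$.

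The variance bound in [1] is independent of $d$, but it exceeds $10^4$ for every $\lambda$. Finer quantization gives squared error of order $4^{-R/\lambda}$ [3, 4], which has a worse exponent than (1). Subsampled versions are order-optimal when bits are scarce [5].

In frame theory, Chou and Güntürk [6] obtain error $\sqrt d\,q^{-(1-\eta)\lambda}$ for large $\lambda$, using $q$ levels and a specially designed linear decoder. They compare it with the volumetric bound $q^{-\lambda}$, which is again (1). These results do not decide whether KC can reach (1).

| Method | Error at $R$ bits per coordinate | Type |
|---|---|---|
| Unrestricted [1, 2] | $\omega=1/(4^R-1)$ | exact |
| Ternary KC, $R=\lambda\log_23$ [1] | $\omega=\big(10\sqrt\lambda/(\sqrt\lambda-1)\big)^4$ | upper bound |
| KC with a fine uniform quantizer [3, 4] | $\alpha=O_\lambda(4^{-R/\lambda})$ | upper bound |
| **Best KC (new)** | $\omega=\frac{\lambda}{\lambda-1}\cdot\frac1{4^R-1}$ | **exact** |

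### 1.3 Contributions

**A sharp UP for KC.** We prove that KC obeys
$$\omega\,(4^{b/d}-1)\ \ge\ \frac{\lambda}{\lambda-1}-o(1) \tag{2}$$
however the coefficients are computed and rounded (Theorem 1). At small variance, this costs $\frac12\log_2\frac\lambda{\lambda-1}$ extra bits per coordinate, or half a bit when $\lambda=2$.

**An optimal encoder.** We attain (2) at every rate and every redundancy, with the frame of [1] (Theorem 2). For $\lambda=2$ and the bit budget of ternary KC, the optimal variance is $1/40$. The bound in [1] is about $1.4\cdot10^6$.

**Arbitrary frames.** For the scalar quantizers of [1], the first-order term of $\frac\lambda{\lambda-1}=1+\frac1\lambda+\cdots$ is unavoidable for every matrix $U$ (Theorem 3). This strictly improves the volumetric bound for linear decoders.

All proofs are in the Appendix.

## 2 Uncertainty principle for Kashin compression

Throughout, $d\to\infty$ and $D/d\to\lambda>1$. Norms are Euclidean or operator norms, $\log$ is natural, and $g$ denotes a standard Gaussian. "With high probability" means with probability tending to one. A *Haar frame* consists of the first $d$ rows of a Haar-distributed orthogonal $D\times D$ matrix.

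### 2.1 Frame compressors

**Definition 1.** A *code* is a finite set $\mathcal S\subset\mathbb R^D$. It uses $b=\log_2|\mathcal S|$ bits. It has *$q$ levels* if every $s\in\mathcal S$ has at most $q$ distinct entries.

A *$(U,\mathcal S)$-compressor* is a randomized map whose outputs have the form $tUs$, with $s\in\mathcal S$ and $t\in\mathbb R$. We write $\alpha(U,\mathcal S)$ and $\omega(U,\mathcal S)$ for the infima of $\alpha$ and $\omega$ over such maps in $\mathbb B(\alpha)$ and $\mathbb U(\omega)$.

The scale $t$ is not charged, and the levels may vary between codewords. The definition covers KC with ternary quantization or dithering. It also covers their combinations with sparsification or lossless coding of the coefficients, with bits counted in the worst case.

If $\mathcal C\in\mathbb U(\omega)$, then $\mathcal C/(1+\omega)\in\mathbb B(\omega/(1+\omega))$ [1, Lemma 1]. Hence
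$$\omega(U,\mathcal S)\ge\frac{\alpha(U,\mathcal S)}{1-\alpha(U,\mathcal S)}. \tag{3}$$

### 2.2 UP for Haar frames

Put
$$\omega_*(\lambda,R)=\frac{\lambda}{(\lambda-1)(4^R-1)}.$$

**Theorem 1.** Fix $\lambda>1$ and $R,\epsilon>0$. Let $\mathcal S=\mathcal S_d$ be deterministic codes with $b\le Rd+o(d)$ and $o(\log d)$ levels. With high probability, a Haar frame satisfies
$$\omega(U,\mathcal S)\ge\frac{\alpha(U,\mathcal S)}{1-\alpha(U,\mathcal S)}\ge(1-\epsilon)\,\omega_*(\lambda,R).$$

The reason is that a code with few levels is almost orthogonal to a fixed unit vector $h$. To encode $x=Uh$, it must work through the restriction of $U$ to $h^\perp$. This restriction keeps only a fraction $1-1/\lambda$ of the energy in direction $x$. The same eigenvalue appears when one coefficient of an equal-norm tight frame is erased [7].

The order $\log d$ cannot be increased. Round the magnitudes in a vector $s$ down to powers of $1+\epsilon$, and to zero below $\epsilon\|s\|/\sqrt D$. This moves $s$ by at most $2\epsilon\|s\|$ and leaves $O(\epsilon^{-1}\log(D/\epsilon))$ levels. So once $q/\log d\to\infty$, the level condition is asymptotically no restriction.

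As in [1], the frame is fixed and the guarantee must hold for all inputs. Schemes that draw a fresh shared rotation for each message, such as [8], are outside this model.

## 3 Compression with block representations and feedback

We now attain (2). Split the coefficients into $n$ blocks of a constant length $k$, so that $D=nk$.

### 3.1 Block Kashin representation

Flatness of block norms costs exactly the factor in (2). The proof is a Gaussian width computation of the kind used for block sparsity [9].

**Lemma 1.** Let $\eta>0$ and let $k$ be sufficiently large. With high probability, every $x\in\mathbb R^d$ can be written as $x=Ua$, $a=(a_1,\dots,a_n)$, with
$$\max_i\|a_i\|^2\le(1+\eta)\frac{\lambda}{\lambda-1}\cdot\frac{\|x\|^2}{n}.$$

Finding $a$ is a second-order cone program.

### 3.2 Quantizing a block

The next quantizer is minimal random coding [10], followed by a correction that makes it exactly unbiased.

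**Lemma 2.** Let $\delta,\eta\in(0,1)$ and let $k$ be sufficiently large. There is a set $\mathcal A\subset\mathbb R^k$, containing $0$ and contained in the ball of radius $2\sqrt k$, such that:

1. $\log|\mathcal A|\le k\big(\tfrac12\log\tfrac1\delta+3\eta\big)$;
2. whenever $\|t\|^2\le(1-\delta+\eta)k$, some random $s\in\mathcal A$ has $\mathbb Es=t$ and $\operatorname{Cov}s\preceq(1+\eta)\delta I$.

We call such a target $t$ *admissible* for $\mathcal A$.

### 3.3 The encoder

We pass the error of each block forward, so that the total error tends to lie in $\ker U$. Feedback through a triangular factorization is an established idea; see predictive source coding [11] and block LDL rounding [12]. We choose the matrix to be factored, and the rates of the blocks, so that the only loss is that of Lemma 1.

Let $\gamma=4^R-1$ and $\kappa=\gamma/(\lambda(1+\gamma))$. Factor
$$K=I-\frac{\gamma}{1+\gamma}U^\top U=L\operatorname{diag}(\Delta_1,\dots,\Delta_n)L^\top,$$
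where $L$ is block lower triangular with identity diagonal blocks. Each $\Delta_i$ is close to $\delta_iI$ for a deterministic number $\delta_i$. Block $i$ uses an alphabet $\mathcal A_i$ from Lemma 2, with parameter slightly below $\delta_i$.

We also need a coarse unbiased compressor $\mathcal C_0$. It rescales its input so that the bound in Lemma 1 equals $\eta k$, quantizes the blocks independently with the same alphabets, applies $U$, and undoes the scaling.

**Algorithm 1 (KC with feedback).**

1. Rescale $x\ne0$ so that the bound in Lemma 1 equals $\kappa k$, and compute $a$.
2. For $i=1,\dots,n$, form $t_i=a_i+\sum_{j<i}L_{ij}e_j$.
   - If $t_i$ is admissible, draw $s_i\in\mathcal A_i$ by Lemma 2. Set $e_i=s_i-t_i$ and $r_i=0$.
   - Otherwise set $s_i=e_i=0$ and $r_i=t_i$.
3. Output $Us/(1-\eta)$ with probability $1-\eta$, and $\mathcal C_0(Ur)/\eta$ otherwise. Undo the scaling of step 1.

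Either branch sends one scale and one element of $\mathcal S=\mathcal A_1\times\dots\times\mathcal A_n$.

**Theorem 2.** Fix $\lambda>1$ and $R,\epsilon>0$. There are a block length $k$ and, for $k\mid D$, deterministic product codes $\mathcal S$ with $b\le Rd$ and $O(1)$ levels such that, with high probability,
$$\omega(U,\mathcal S)\le(1+\epsilon)\,\omega_*(\lambda,R).$$
After preprocessing $U$, the encoder needs at most two second-order cone programs and $O(d^2)$ further real operations.

The alphabets are exponentially large in $k$, which depends on $\lambda,R,\epsilon$. We make no claim of practical speed.

## 4 Arbitrary frames

Theorem 1 uses the randomness of $U$, so one might hope to escape it by designing the frame for the quantizer. For scalar quantizers, this fails to first order in $1/\lambda$.

**Theorem 3.** Let $A=-A\subset\mathbb R$ be a finite set with $q\ge2$ elements, and let $\epsilon\in(0,1)$. For $\lambda\ge\lambda_0(A,\epsilon)$ and all sufficiently large $d$, every real $d\times D$ matrix $U$ satisfies
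$$\alpha(U,A^D)\,4^{b/d}\ge1+\frac{1-\epsilon}{\lambda},\qquad b=D\log_2q.$$
By (3), the same bound holds for $\omega(U,A^D)(4^{b/d}-1)$.

The hard inputs lie near sparse combinations of frame vectors. We count the codewords pointing towards them by Fourier inversion and the Brascamp–Lieb inequality. This is Ball's method [13], which was used to bound densities of marginals in [14, 15]. Here we need a pointwise version with second-order accuracy.

We do not determine the best frame at a fixed $\lambda$. Nor do we claim that a fixed scalar alphabet attains (2).

# Appendix

## A Proof for Section 2

### A.1 Proof of Theorem 1: UP for Haar frames

Discard the zero codeword and normalize the others to unit length. Take the harmonic unit vector $h_j=(jH)^{-1/2}$, where $H=\sum_{j\le D}1/j$. Every index set $J$ has $\sum_{j\in J}j^{-1/2}\le2\sqrt{|J|}$. Summing over the $q$ level sets of $s$ and using Cauchy–Schwarz gives
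$$|\langle h,s\rangle|\le2\sqrt{q/H}=o(1).$$
Write $s=ah+\sqrt{1-a^2}\,e$ with $e\perp h$ a unit vector. Then $a=o(1)$ uniformly in $s$.

Let $O$ be the Haar matrix defining $U$, and put $x=Uh$. Then $\|x\|^2\to1/\lambda$ in probability. Given $Oh$, the vector $Oe$ is uniform on the unit sphere of $(Oh)^\perp$. The restriction $N$ of the coordinate projection to this hyperplane satisfies $NN^\top=I-xx^\top$. Therefore
$$Ue=(I-xx^\top)^{1/2}z,$$
where, given $x$, the vector $z=z(s)$ is distributed as the first $d$ coordinates of a uniform unit vector in $\mathbb R^{D-1}$.

Let $z_\parallel$ and $z_\perp$ be the components of $z$ along and orthogonal to $x$. Then
$$\|z_\perp\|^2/\|z\|^2\sim\mathrm{Beta}\big(\tfrac{d-1}2,\tfrac12\big),\qquad \|z\|^2\sim\mathrm{Beta}\big(\tfrac d2,\tfrac{D-1-d}2\big).$$
For fixed $\sigma,\delta\in(0,1)$, the beta densities give
$$\Pr(\|z_\perp\|^2\le\sigma\|z\|^2)\le\sigma^{d/2}e^{o(d)},\qquad\Pr(\|z\|\le\delta)\le(C_\lambda\delta)^d.$$
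Choose $\sigma<4^{-R}$ and $\delta<2^{-R}/C_\lambda$. By a union bound, with high probability neither event occurs for any codeword. The angle $\varphi$ between $x$ and any line $\mathbb R\,Us$ then satisfies
$$\cot\varphi\le\sqrt{1-\|x\|^2}\,\frac{\|z_\parallel\|}{\|z_\perp\|}+\frac{|a|}{\sqrt{1-a^2}\,\|z_\perp\|}\le\sqrt{\Big(1-\frac1\lambda\Big)\Big(\frac1\sigma-1\Big)}+o(1).$$
Every output lies on one of these lines, so $\alpha/(1-\alpha)\ge\min_s\tan^2\varphi$. Take $\sigma$ close to $4^{-R}$ and use (3). ∎

## B Proofs for Section 3

We use two known results.

- **Gordon's theorem** [16]. Let $T$ be a closed subset of the unit sphere of $\mathbb R^D$, and put $w=\mathbb E\sup_{y\in T}\langle g,y\rangle$. If $w<\sqrt m-1$, a uniformly random subspace of codimension $m$ meets $T$ with probability at most $3.5\exp(-(\sqrt m-1-w)^2/18)$.
- **Concentration on $SO(D)$** [17, Chapter 5]. If $F$ is $1$-Lipschitz in Frobenius norm, then $\Pr(|F-\mathbb EF|\ge u)\le2e^{-cDu^2}$. This applies to functions of $U$, because for $d<D$ the first $d$ rows have the same law under $O(D)$ and $SO(D)$.

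### B.1 Proof of Lemma 1: Block representation

Put $\theta^2=(1-1/\lambda)/(1+\eta)$. Let $T$ consist of the unit vectors with $\sum_i\|y_i\|\le\theta\sqrt n$. For $y\in T$,
$$\langle g,y\rangle\le\sum_i\|g_i\|\|y_i\|\le\theta\sqrt D+\Big(\sum_i(\|g_i\|-\sqrt k)^2\Big)^{1/2}.$$
Since $\mathbb E(\|g_i\|-\sqrt k)^2\le2$, we get $w\le(\theta+\sqrt{2/k})\sqrt D$. For large $k$, Gordon's theorem shows that the row space of $U$ misses $T$ with high probability.

On this event, the support function $y\mapsto\sum_i\|(U^\top y)_i\|$ of the convex set $\{Ua:\max_i\|a_i\|\le1\}$ is at least $\theta\sqrt n\|y\|$. The set therefore contains the ball of radius $\theta\sqrt n$. ∎

### B.2 Proof of Lemma 2: Block quantizer

Put $W=\delta^{-k/2}e^{\eta k}$ and draw $N=\lceil We^{\eta k}\rceil$ independent standard Gaussian points. For admissible $t$, define the truncated likelihood ratio
$$w_t(s)=\min\Big\{W,\ \delta^{-k/2}e^{\|s\|^2/2-\|s-t\|^2/(2\delta)}\Big\}\mathbf 1_{\{\|s\|^2\le3k\}}.$$
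Under $s\sim N(t,\delta I)$, the exponent $\|s\|^2/2-\|s-t\|^2/(2\delta)$ has mean at most $\eta k/2$. By Gaussian and chi-square tail bounds, the two truncations act with probability at most $e^{-ck}$, uniformly in $t$. So for each monomial $p$ of degree at most two,
$$\mathbb E[w_t(g)p(g-t)]=\mathbb E\,p(\sqrt\delta g)+O(e^{-c'k}).$$

The variable $w_t(g)p(g-t)$ is bounded by $CkW$ and has second moment at most $Ck^2W$. By Bernstein's inequality, its empirical mean is within $e^{-\eta k/4}$ of its expectation, except with probability $\exp(-e^{\eta k/3})$. It is also $e^{O(k)}$-Lipschitz in $t$. A union bound over the monomials and an $e^{-k^2}$-net of size $e^{O(k^3)}$ gives one sample that works for all $t$.

Select a sample point with probability proportional to $w_t$. Its mean differs from $t$, and its covariance from $\delta I$, by exponentially small amounts. Add an independent vector in $\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_k\}$ whose mean cancels the bias. Its covariance is exponentially small too.

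Let $\mathcal A$ consist of $0$ and all possible outcomes. It has at most $(2k+1)N+1$ elements, each of norm at most $\sqrt{3k}+1\le2\sqrt k$. ∎

### B.3 Proof of Theorem 2: Optimality of Algorithm 1

We choose $\eta$ small, then $k$ large, and then let $d\to\infty$.

**The factorization.** The spectra of $K$, its principal submatrices and their Schur complements lie in $[1/(1+\gamma),1]$. For $i>j$,
$$\Delta_j=K_{jj}-K_{j,<j}K_{<j,<j}^{-1}K_{<j,j},\qquad L_{ij}=(K_{ij}-K_{i,<j}K_{<j,<j}^{-1}K_{<j,j})\Delta_j^{-1}.$$
So every entry of $K_{ii}$, $\Delta_i$ and $L_{ij}$ is a $C(\gamma)$-Lipschitz function of $U$.

The law of $U$ is invariant under orthogonal maps of each coefficient block. Hence $\mathbb E\Delta_i=\delta_iI$ for some $\delta_i\in[1/(1+\gamma),1]$, and $\mathbb EL_{ij}=0$. Also $\mathbb EK_{ii}=(1-\kappa+o(1))I$. By concentration, with high probability and uniformly in the indices,
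$$\Delta_i=\delta_iI+o(1),\qquad K_{ii}=(1-\kappa)I+o(1),\qquad L_{ij}=o(1)\quad(i>j). \tag{4}$$
Fix a frame satisfying (4) and Lemma 1.

**Bits.** Let $\delta_i'$ be the largest power of $(1+\eta)^{-1}$ not exceeding $\delta_i/(1+\eta)^2$. Let $\mathcal A_i$ be the alphabet of Lemma 2 for $\delta_i'$. Only boundedly many alphabets occur, so $\mathcal S$ is deterministic and has $O(1)$ levels. Since $\prod_i\det\Delta_i=\det K=(1+\gamma)^{-d}$, (4) gives
$$\log|\mathcal S|\le\tfrac d2\log(1+\gamma)+5\eta D.$$
Thus $b\le(R+O_\lambda(\eta))d$.

**Variance before overflow.** The $e_i$ are martingale differences, with conditional covariance at most $(1+\eta)\delta_i'I\preceq\Delta_i$. By construction, $s+r=a+Le$. Hence $y=U(s+r)$ has mean $x$, and
$$\mathbb E\|y-x\|^2\le\operatorname{tr}(UKU^\top)=\frac d{1+\gamma}.$$
Step 1 sets $\|x\|^2=\kappa D(\lambda-1)/(\lambda(1+\eta))$. Therefore
$$\mathbb E\|y-x\|^2\le(1+\eta+o(1))\,\omega_*\|x\|^2. \tag{5}$$

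**Overflow.** Fix $i$. For $j<i$, put $X_j=L_{ij}e_j$ and $T_j=a_i+X_1+\dots+X_j$, with $T_0=a_i$. Write $\mathbb E_{j-1}$ for expectation given the earlier blocks. Then
$$\|t_i\|^2=\|a_i\|^2+\sum_{j<i}\mathbb E_{j-1}\|X_j\|^2+Z,$$
where $Z$ is the sum of the martingale differences
$$2\langle T_{j-1},X_j\rangle+\|X_j\|^2-\mathbb E_{j-1}\|X_j\|^2.$$
The terms preceding $Z$ total at most $\kappa k+\operatorname{tr}(K_{ii}-\Delta_i)=(1-\delta_i+o(1))k\le k$.

We have $\mathbb ET_jT_j^\top\preceq\mathbb Et_it_i^\top$ and $\sum_{j<i}L_{ij}\Delta_jL_{ij}^\top\preceq I$. It follows that
$$\sum_j\mathbb E\langle T_{j-1},X_j\rangle^2\le\mathbb E\|t_i\|^2\le k.$$
Since $\|e_j\|\le4\sqrt k$, we also have $\sum_j\mathbb E\|X_j\|^4\le16k^2\max_{j<i}\|L_{ij}\|^2=o(1)$. Together these give $\mathbb EZ^2\le9k$.

If $t_i$ is inadmissible, then $Z\ge\eta k/2$, and so $\|t_i\|^2\le k+Z\le6Z^2/(\eta^2k)$. Summing over blocks,
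$$\mathbb E\|r\|^2\le\frac{54D}{\eta^2k}. \tag{6}$$

**The output.** All targets of $\mathcal C_0$ are admissible, and its coefficient noise has covariance at most $I$. So $\mathcal C_0$ is unbiased and $\mathbb E\|\mathcal C_0(w)\|^2\le C(\lambda,\eta)\|w\|^2$, with a constant independent of $k$.

The output of Algorithm 1 therefore has mean $\mathbb E\,U(s+r)=x$. Its second moment is at most
$$\frac{\mathbb E\|y-Ur\|^2}{1-\eta}+\frac{C(\lambda,\eta)}{\eta}\mathbb E\|r\|^2.$$
By (5) and (6), its normalized variance is at most $\omega_*+O_{\lambda,R}(\eta)$ once $k$ is large. Run the construction at a rate slightly below $R$ and take $\eta$ small. ∎

## C Proofs for Section 4

Scale $A$ so that its uniform distribution has variance one. Let $\xi$ be uniform on $A^D$, and put $\psi(a)=\log\mathbb Ee^{a\xi_1}$. This function is even, each of its derivatives is bounded, and $\psi(a)\le a^2/2+Ca^4$.

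We use two known inequalities.

- **Hanson–Wright** [18]. If $V$ has $m$ orthonormal rows, then $\Pr\big(\big|\|V\xi\|^2-m\big|\ge u\big)\le2e^{-c\min(u^2/m,\,u)}$, with $c=c(A)>0$.
- **Brascamp–Lieb**, in Ball's form [13]. If unit vectors $e_j$ and weights $\ell_j>0$ satisfy $\sum\ell_je_je_j^\top=I$, then $\int\prod F_j(\langle e_j,y\rangle)^{\ell_j}dy\le\prod(\int F_j)^{\ell_j}$ for integrable $F_j\ge0$.

Put $\Delta=(1-\epsilon)/(2\lambda)$ and $\alpha=q^{-2\lambda}e^{2\Delta}$. If Theorem 3 fails for $\lambda$, then along a sequence of dimensions there are matrices with
$$\alpha(U,A^D)\le\alpha. \tag{7}$$
We assume (7) and derive a contradiction for large $\lambda$. Note that $\Delta\to0$ and $\lambda\sqrt\alpha\to0$ as $\lambda\to\infty$. Terms $o(d)$ refer to $d\to\infty$ with all other parameters fixed.

### C.1 Sparse random vectors

The next lemma says that the diagonal of a matrix is invisible to Lipschitz statistics of suitable sparse vectors, although it still contributes to quadratic ones.

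**Lemma 3.** Let $B$ be a $D\times D$ matrix with $\|B\|\le2$. There are a random vector $\zeta$ and numbers $0\le\nu_j\le\sum_{k\ne j}B_{jk}^2$ such that, in probability,
$$\sum_jh_j((B\zeta)_j)=\sum_j\mathbb Eh_j(\sqrt{\nu_j}g)+o(D),\qquad\zeta^\top Q\zeta=\operatorname{tr}Q+o(D).$$
This holds for any deterministic functions $h_j$ with uniformly bounded derivatives of orders one to four, and any deterministic matrices $Q$ of bounded norm.

*Proof.* Let $M=\log D$ and $N=\lfloor\sqrt{\log D}\rfloor$. The intervals $(M^{-2i-1},M^{-2i+1})$, $1\le i\le N$, are disjoint. For some $i$, the entries with $|B_{jk}|$ in the $i$th interval have total square at most $4D/N$.

Put $p=M^{-4i}=D^{-o(1)}$. Let the $\zeta_k$ be independent, equal to $\pm p^{-1/2}$ with probability $p/2$ each, and zero otherwise. Change the summands $B_{jk}\zeta_k$ in $\mathbb Eh_j((B\zeta)_j)$ one at a time, as in Lindeberg's argument.

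- If $|B_{jk}|\ge M\sqrt p$, delete the summand. This costs at most $C|B_{jk}|\sqrt p\le CB_{jk}^2/M$.
- If $|B_{jk}|\le\sqrt p/M$ and $k\ne j$, replace $\zeta_k$ by a Gaussian. Three moments agree, so this costs at most $CB_{jk}^4/p\le CB_{jk}^2/M^2$.
- Delete every other summand. It is centered, so this costs at most $CB_{jk}^2$. These costs total $O(D/N+D/M^2)$.

The total cost is $o(D)$. Let $\nu_j$ be the sum of $B_{jk}^2$ over the second case.

The function $\zeta\mapsto\sum_jh_j((B\zeta)_j)$ has gradient of norm $O(\sqrt D)$ and Hessian of norm $O(1)$. By the Efron–Stein inequality, its variance is $O(D/p)=o(D^2)$. Direct expansion gives the same variance bound for $\zeta^\top Q\zeta$. ∎

### C.2 Every good code fills certain caps

Let $\mu$ be standard Gaussian measure. For a Borel set $\mathcal Y$ on which $\|y\|^2=d+o(d)$ uniformly, we claim that
$$\Pr\big(\exists\,t>0,\ y\in\mathcal Y:\ \|tU\xi-y\|^2\le2\alpha d\big)\ge\mu(\mathcal Y)e^{-\Delta d-o(d)}. \tag{8}$$
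Indeed, by (7) and the symmetry of $A$, every $y$ is within $\sqrt\alpha\|y\|$ of a ray $\mathbb R_+Us$. One ray serves a part of $\mathcal Y$ of volume at most $(2\pi e\alpha)^{d/2}e^{o(d)}$. The Gaussian density on $\mathcal Y$ is $(2\pi e)^{-d/2}e^{o(d)}$. So at least $\mu(\mathcal Y)\alpha^{-d/2}e^{-o(d)}$ codewords are needed. Dividing by $q^D$ proves (8).

For $\eta\le1/2$, call a subspace $E$, with orthogonal projection $P$, *$\eta$-regular* if $n=\dim E\ge(1-\eta)d$ and the operator $\Sigma=PUU^\top P$ on $E$ has spectrum in $[1-\eta,1+\eta]$. For such a subspace define
$$V=\Sigma^{-1/2}PU,\qquad T=\sqrt{n/\operatorname{tr}\Sigma^{-1}}\ \Sigma^{-1/2},\qquad B=V^\top TV.$$
Let $v_j$ be the columns of $V$. Put $\ell_j=\|v_j\|^2$ and $w_j=\sum_kB_{jk}^2$. Then $VV^\top=I$ and $\|T\|^2\le3$. Moreover,
$$\sum_j\ell_j=\sum_jw_j=n,\qquad w_j=(1+O(\eta))\ell_j,\qquad B_{jj}=(1+O(\eta))\ell_j.$$
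Take $\zeta$ and $\nu_j$ from Lemma 3, and set $x=TV\zeta$. Then
$$\langle v_j,x\rangle=(B\zeta)_j,\qquad w_j-\nu_j\ge B_{jj}^2\ge(1-C\eta)\ell_j^2. \tag{9}$$
For each subspace we use Lemma 3 a number of times that does not depend on $d$. We fix a realization of $\zeta$ for which all these conclusions hold. In particular, $\|V\zeta\|^2$ and $\|x\|^2$ both equal $n+o(d)$.

**Lemma 4.** For fixed $\beta\in(0,1)$,
$$\Pr\big(\cos\angle(V\xi,x)\ge\beta-10\sqrt\alpha\big)\ge(1-\beta^2)^{n/2}e^{-\Delta d-o(d)}.$$

*Proof.* Let $y=\beta V\zeta+\sqrt{1-\beta^2}Pg+(I-P)g$. With high probability, the following hold up to $o(d)$:
$$\|g\|^2=\|y\|^2=d,\qquad\|TPy\|^2=n,\qquad\langle TPy,x\rangle=\beta n.$$
Let $\mathcal Y$ be the set of these outcomes. On it, the density of $y$ relative to $\mu$ is $(1-\beta^2)^{-n/2}e^{o(d)}$. Hence $\mu(\mathcal Y)\ge(1-\beta^2)^{n/2}e^{-o(d)}$.

On the event in (8), a positive multiple of $V\xi$ is within $\sqrt{6\alpha d}\le4\sqrt\alpha\|TPy\|$ of $TPy$. The corresponding unit vectors differ by at most $8\sqrt\alpha$. ∎

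### C.3 Reduction to a tight frame with short vectors

**Lemma 5.** Fix $\eta\in(0,1/2]$. If $\lambda$ is sufficiently large, then after rescaling $U$ there is an $\eta$-regular subspace on which $\ell_j\le\eta$ for all $j$.

*Proof.* Let $\beta\le\eta/2$ be a small constant, fixed at the end. Constants $C$ here depend only on $A$.

*Step 1: the spectrum.* In a suitable basis, $U=\operatorname{diag}(\sigma_1,\dots,\sigma_d)V_0$, where the $\sigma_i$ decrease and $V_0$ has orthonormal rows. Let $I$ and $J$ be the first and last $m=\lfloor\beta d/2\rfloor$ coordinates, and put $\delta=\beta/100$.

By Hanson–Wright, both $\|(V_0\xi)_I\|$ and $\|(V_0\xi)_J\|$ lie in $(1\pm\delta)\sqrt m$, except with probability $4e^{-c(A,\beta)d}$. Apply (8) to the typical Gaussian vectors whose restrictions to $I$ and $J$ have norms in this same range.

For large $\lambda$ we have $\Delta<c(A,\beta)$ and $2\alpha d\le\delta^2m$. So some outcome satisfies the two bounds above and also has $\|t(U\xi)_I\|$ and $\|t(U\xi)_J\|$ in $(1\pm2\delta)\sqrt m$. It follows that $\sigma_{d-m+1}>0$ and
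$$\frac{\sigma_m}{\sigma_{d-m+1}}\le\frac{(1+2\delta)(1+\delta)}{(1-2\delta)(1-\delta)}\le\sqrt{1+\beta}.$$
After rescaling, the middle coordinates span a $\beta$-regular subspace $E_0$.

*Step 2: the lengths.* Use the notation of C.2 on $E_0$, and let $S=\sum\ell_j^2$. Take $\lambda$ so large that $\sqrt\alpha\le\beta^2$ and $\Delta\le\beta^3$. The event in Lemma 4 then has probability at least $\exp(-\beta^2n/2-C\beta^3d)$.

By Hanson–Wright, $\|V\xi\|\ge(1-C\beta)\sqrt n$ except with probability $2e^{-\beta^2d}$, which is negligible in comparison. Therefore
$$\Pr\big(\langle V\xi,x\rangle\ge\beta n(1-C\beta)\big)\ge\exp(-\beta^2n/2-C\beta^3d).$$
By Chernoff's bound, Lemma 3 and (9), the same probability is at most
$$\exp\Big(-\beta^2n(1-C\beta)+\sum_j\psi(\beta\langle v_j,x\rangle)\Big)\le\exp(-\beta^2n/2-\beta^2S/4+C\beta^3d).$$
Hence $S\le C\beta d$.

Thus at most $C\beta d/\eta^2$ columns of $PU$ have squared length above $\eta/2$. Choose $\beta$ so that this number is at most $\eta d/2$. Let $E$ be their orthogonal complement in $E_0$. Passing to a subspace preserves the spectral bounds, so $E$ is $\eta$-regular. On $E$ we have $\ell_j\le(\eta/2)/(1-\eta)\le\eta$. ∎

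### C.4 A pointwise density bound

**Lemma 6.** Let $V$ have $n$ orthonormal rows, with columns $v_j$ and $\ell_j=\|v_j\|^2$. Let $f$ be the density of $\sqrt{1-\tau}\,V\xi+\sqrt\tau g$, and let $\phi$ be the standard Gaussian density. For every $y$,
$$\log\frac{f(y)}{\phi(y)}\le-\frac{1-\tau}2\|y\|^2+\sum_jh_{\ell_j}(\langle v_j,y\rangle)+C\sum_j\ell_j^3.$$
Here the functions $h_\ell$ have derivatives of orders one to four bounded by $C$, and
$$\mathbb Eh_\ell(\sqrt\nu g)\le\frac{1-\tau}2\nu+C\big((\ell-\nu)^2+\ell^3+\nu^3\big).$$
The constant depends only on $A$ and a positive lower bound for $\tau\in(0,1)$.

*Proof.* Omit zero columns. Let $X=\sqrt{1-\tau}\,\xi_1+\sqrt\tau g_1$, so that $f$ is the density of $V$ applied to independent copies of $X$. Put
$$\Lambda(a)=\log\mathbb Ee^{aX}=\psi(\sqrt{1-\tau}\,a)+\tau a^2/2.$$
Let $\chi_a$ be the characteristic function of $X$ after tilting by $e^{aX}$, and write $a_j=\langle v_j,y\rangle$. Tilting and Fourier inversion give
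$$f(y)\le e^{\sum\Lambda(a_j)-\|y\|^2}(2\pi)^{-n}\int\prod_j|\chi_{a_j}(\langle v_j,\theta\rangle)|\,d\theta.$$
By Brascamp–Lieb and $\sum\ell_j=n$,
$$\frac{f(y)}{\phi(y)}\le e^{\sum\Lambda(a_j)-\|y\|^2/2}\prod_jJ(a_j,\ell_j)^{\ell_j},\qquad J(a,\ell)=\int|\chi_a(\sqrt\ell u)|^{1/\ell}\frac{du}{\sqrt{2\pi}}.$$

The tilted variable is a bounded variable plus an independent Gaussian of variance $\tau$. Hence $|\chi_a(u)|\le e^{-\tau u^2/2}$ and $\Lambda''\ge\tau$, and each derivative of $\Lambda$ of order at least two is bounded. Near $u=0$, uniformly in $a$,
$$\log|\chi_a(u)|=-\Lambda''(a)u^2/2+\Lambda^{(4)}(a)u^4/24+O(u^6).$$
For small $\ell$, expand the integrand of $J$ on $|u|\le\ell^{-1/8}$ and use the Gaussian bound elsewhere. This gives
$$\log J(a,\ell)\le-\tfrac12\log\Lambda''(a)+\frac{\ell\Lambda^{(4)}(a)}{8\Lambda''(a)^2}+C\ell^2.$$
For the remaining $\ell\le1$, the same bound follows from $J\le\tau^{-1/2}$ by enlarging $C$. Since $\sum a_j^2=\|y\|^2$, the first claim holds with
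$$h_\ell(a)=\psi(\sqrt{1-\tau}\,a)-\frac\ell2\log\Lambda''(a)+\frac{\ell^2\Lambda^{(4)}(a)}{8\Lambda''(a)^2}.$$

The derivative bounds are immediate. Since $\Lambda$ is even and $\Lambda''(0)=1$, for all real $a$,
$$h_\ell(a)=\frac{1-\tau}2a^2+\frac{\Lambda^{(4)}(0)}{24}(a^4-6\ell a^2+3\ell^2)+O(a^6+\ell^3).$$
At $a=\sqrt\nu g$, the polynomial in parentheses has mean $3(\ell-\nu)^2$. ∎

### C.5 Proof of Theorem 3: Arbitrary frames

We choose $\beta<1$ close to one, then $\eta$ small, and then $\lambda$ large. Constants now depend only on $A$ and $\beta$. Work on the subspace of Lemma 5, with $x$ as in C.2. Put
$$\beta_1=\beta-10\sqrt\alpha,\qquad\tau_0=1-\beta_1^2\le\tfrac14,\qquad S=\sum_j\ell_j^2.$$
Then $n^2/D\le S\le\eta n$. We bound from above the probability $\Pi$ that $\cos\angle(V\xi,x)\ge\beta_1$.

**Splitting by length.** By Hanson–Wright, there is a constant $r_0$ with $\Pr(\|V\xi\|>r_0\sqrt n)\le\tau_0^{n/2}e^{-d}$. Divide $[0,r_0]$ into intervals of length at most $\lambda^{-2}$. Let $\Pi_r$ be the contribution to $\Pi$ when $\|V\xi\|/\sqrt n$ lies in the interval starting at $r$.

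Let $u$ be the point of $[1/2,2]$ nearest to $r^2$. Set $\tau=u\tau_0$ and $\rho=r\beta_1/\sqrt{1-\tau}$. On the event defining $\Pi_r$,
$$\|\rho x-\sqrt{1-\tau}\,V\xi\|^2\le n\big(\tau\rho^2+r^2(\tau_0-\tau)+C\lambda^{-2}\big).$$
The value $f(\rho x)$ is an average of Gaussian densities of variance $\tau$. Restricting this average to the event gives
$$\Pi_r\le\tau_0^{n/2}\,\frac{f(\rho x)}{\phi(\rho x)}\exp\Big(\frac n2\Big[\log u+\frac{r^2}u-r^2\Big]+\frac{Cd}{\lambda^2}\Big). \tag{10}$$
The square bracket is at most $-(r^2-1)^2/8$ when $r^2\in[1/2,2]$, and at most $-0.19$ otherwise. So it is at most $-c(r^2-1)^2$ on $[0,r_0]$.

**The density.** Lemmas 3 and 6, together with $\|x\|^2=\sum w_j+o(d)$, give
$$\log\frac{f(\rho x)}{\phi(\rho x)}\le-\frac{r^2\beta_1^2}2\sum_j(w_j-\nu_j)+C\sum_j(\ell_j-\rho^2\nu_j)^2+C\eta S+o(d).$$
We have $|\rho^2-1|\le C|r^2-1|$, $\rho^4\le Cr^2$, and $0\le w_j-\nu_j\le C\eta$. Splitting $\ell_j-\rho^2\nu_j$ at $\rho^2w_j$ therefore yields
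$$(\ell_j-\rho^2\nu_j)^2\le C\ell_j^2(|r^2-1|+\eta)+C\eta r^2(w_j-\nu_j).$$
For small $\eta$, the total coefficient of $\sum(w_j-\nu_j)$ remains nonpositive. So (9) gives
$$\log\frac{f(\rho x)}{\phi(\rho x)}\le S\Big(-\frac{\beta_1^2}2+C\eta+C|r^2-1|\Big)+o(d). \tag{11}$$

**Conclusion.** Completing the square,
$$CS|r^2-1|-cn(r^2-1)^2\le C'S^2/n\le C'\eta S.$$
Combine (10) and (11) and sum over the intervals, whose number does not depend on $d$. Including the tail beyond $r_0$, we obtain
$$\Pi\le\tau_0^{n/2}\exp\Big(-\Big(\frac{\beta_1^2}2-C\eta\Big)S+\frac{Cd}{\lambda^2}+o(d)\Big).$$
Compare this with Lemma 4, use $S\ge n^2/D$, and let $d\to\infty$:
$$\frac{1-\epsilon}{2\lambda}=\Delta\ \ge\ \Big(\frac{\beta_1^2}2-C\eta\Big)\frac{(1-\eta)^2}{\lambda}-\frac C{\lambda^2}-C\sqrt\alpha.$$
Since $\lambda\sqrt\alpha\to0$, this is false when $\beta^2>1-\epsilon/2$, $\eta$ is small enough, and $\lambda$ is large enough. Hence (7) is impossible. ∎
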